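# An elementary convergence proof for two distributed algorithms solving consistent convex feasibility problems on strongly connected digraphs

Claude

*Autonomous unpublished manuscript*

Dear editor,

In a distributed convex feasibility problem (CFP), agents with private convex constraints must agree on a point that satisfies all of them. In [1], Lu, Jing and Wang proposed a continuous-time and a discrete-time algorithm for this task. Their two theorems state that the algorithms converge whenever the CFP has a solution and the fixed directed graph is strongly connected, subject to bounds on the gains in discrete time. The graph need not be balanced, and the constraints need not be smooth.

Existing analyses of such algorithms draw on a separate theory of averaging. In the preprint [2], the continuous-time theorem was approached through a positive left null vector of the Laplacian, the location of the other eigenvalues, and a stability lemma for linear systems with vanishing inputs. In [3], projected consensus was analyzed through products of stochastic matrices. In [4, 5], projection flows and smooth gradient flows were treated by estimates passed from node to node over successive time intervals. In [6], a short proof for the projection flow with bounded intersection was derived from a convergence theorem for Laplacian differential inequalities and a robust consensus theorem; a discrete-time counterpart appears in [7]. In [8], continuous paracontractions were handled by composing many steps and applying a theorem of Elsner, Koltracht and Neumann. Strongly quasi-nonexpansive maps were studied in [9].

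This letter proves both theorems of [1], under their original hypotheses, by one geometric argument. The smallest ball that is centered at a given solution and contains all the agents never grows. Take a cluster point $p$ of the outermost agent. An agent can approach $p$ only if $p$ satisfies its constraints and its neighbors also approach $p$, since otherwise it would be pulled strictly inward. Hence $p$ is a solution near which all the agents gather, and moving the center of the ball to $p$ gives convergence. The proof uses no eigenvector, spectral estimate, matrix product, summability argument, or earlier consensus or fixed-point theorem.

Several ingredients are known. The monotonicity of the largest distance is used in [4–6, 8], and the strict convexity of the ball is used in [8]. Passing an extremal property along the edges is the maximum principle familiar from consensus theory (cf. [10]). The step-size estimate is Polyak's [11], and moving the center is the usual last step for Fejér monotone sequences [12]. The contribution here is to apply these ideas at a single cluster point, which makes a separate proof of consensus unnecessary.

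Norms are Euclidean, $P_\Omega$ is the projection onto a nonempty closed convex set $\Omega$, and $g^+=\max\{g,0\}$. For a convex $g:\mathbb R^m\to\mathbb R$, the symbol $\nabla g^+(x)$ stands for any subgradient of $g^+$ at $x$, that is, any vector $q$ with
$$\langle q,y-x\rangle\le g^+(y)-g^+(x)\quad\text{for all } y\in\mathbb R^m .$$
The choice may vary with time. The rule in [1], which takes $0$ if $g(x)\le0$ and a subgradient of $g$ otherwise, is one such choice.

Let $\mathcal V=\{1,\dots,n\}$ be the set of agents, and let $\mathcal G(\mathcal A)$ be a fixed directed graph with weights $a_{ij}\ge0$. Put $N_i=\{j\ne i: a_{ij}>0\}$ and $d_i=\sum_{j\in N_i}a_{ij}$. The states $x_i(t)\in\mathbb R^m$ obey either
$$\dot x_i(t)=u_i(t),\quad i\in\mathcal V,\tag{1}$$
or
$$x_i(t+1)=x_i(t)+u_i(t),\quad i\in\mathcal V.\tag{2}$$
Agent $i$ holds a continuous convex function $g_i:\mathbb R^m\to\mathbb R$ and a closed convex set $X_i$. The CFP asks for a point of
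$$X^*=\{x\in\mathbb R^m:\ g_i(x)\le0\text{ and }x\in X_i\text{ for all }i\in\mathcal V\}.\tag{3}$$

**Assumption 1.** The CFP has a solution, that is, $X^*\ne\emptyset$.

To write the algorithms compactly, set
$$r_i(x)=x-P_{X_i}(x),\qquad s_i(x)=r_i(x)+\nabla g_i^+(x),\qquad f_i(x)=\tfrac12\|r_i(x)\|^2+g_i^+(x).$$
The functions $f_i$ are continuous and nonnegative, and $X^*$ is their common zero set.

With a gain $\tau>0$, the continuous-time input of [1] is
$$u_i(t)=\sum_{j\in N_i}a_{ij}\big(x_j(t)-x_i(t)\big)-\tau s_i(x_i(t)).\tag{4}$$
This input may be discontinuous. By a trajectory we mean a locally absolutely continuous curve on $[0,\infty)$ that satisfies (1) and (4) almost everywhere, for some choice of subgradients. This includes classical, Carathéodory and Filippov solutions.

**Theorem 1.** Let Assumption 1 hold, let $\mathcal G(\mathcal A)$ be strongly connected, and let $\tau>0$. For every trajectory of (1) with (4), there is $p\in X^*$ such that $x_i(t)\to p$ for all $i\in\mathcal V$.

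With the discrete-time input of [1], system (2) becomes
$$\begin{cases}
x_i(t+1)=y_i(t)+\phi_i(t),\\
y_i(t)=x_i(t)+h\sum_{j\in N_i}a_{ij}\big(x_j(t)-x_i(t)\big),\\
\phi_i(t)=-\lambda_i(t)\,s_i(y_i(t)),\\
\xi_i(t)=f_i(y_i(t)),\\
\varphi_i(t)=\|r_i(y_i(t))\|^2+\|\nabla g_i^+(y_i(t))\|^2,
\end{cases}\tag{5}$$
where $\lambda_i=\epsilon\xi_i/(2\varphi_i)$ if $\varphi_i\neq0$, and $\lambda_i=0$ otherwise. The same subgradient is used in $s_i$ and $\varphi_i$.

**Theorem 2.** Let Assumption 1 hold, let $\mathcal G(\mathcal A)$ be strongly connected, and let $0<\epsilon<2$ and $0<h<1/\max_i d_i$. For every trajectory of (5), there is $p\in X^*$ such that $x_i(t)\to p$ for all $i\in\mathcal V$.

In both theorems the initial states are arbitrary, $X^*$ may be unbounded or have empty interior, and no global bound on the subgradients is assumed.

*Examples.* A two-agent problem shows why nonsmoothness matters. Take $m=1$, $a_{12}=1$, $a_{21}=2$, $X_1=X_2=\mathbb R$, $g_1(x)=\max\{x,2x-1\}$ and $g_2\equiv0$.

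(1) Continuous-time case. For $\tau=2$, the curve $x_1\equiv0$, $x_2=e^{-2t}$ is a sliding trajectory. It uses the subgradient $e^{-2t}/2$ of $g_1^+$ at $0$, which is why all subgradients are admitted above. Also, $g_1^+(x)\to0$ as $x\downarrow0$, whereas $\nabla g_1^+(x)=1$. Thus a vanishing constraint violation does not by itself give a vanishing input, an inference made in [2]. Appendix A does not need it.

(2) Discrete-time case. For $\epsilon=1$, agent 1 maps $y$ to $y/2$ if $0<y<1$, and to $y/2+1/4$ if $y>1$. This map is discontinuous, so Theorem 2 is not a special case of the theorem in [8].

**Supporting information** Appendixes A and B below contain the complete proofs. Comparisons with the original argument refer to [2], as the online appendixes of [1] were not available to the present author.

## Appendix A Proof of Theorem 1

For $z\in X^*$, write
$$v_i(t)=\|x_i(t)-z\|^2,\qquad M_z(t)=\max_{i\in\mathcal V}v_i(t).$$
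The following two lemmas serve for both theorems. The first collects standard facts.

**Lemma 1.** The vectors $r_i(x)$ and $\nabla g_i^+(x)$ are bounded for $x$ in any bounded set, and
$$\langle s_i(x),x-z\rangle\ge f_i(x)\quad\text{for all }x\in\mathbb R^m,\ z\in X^*.\tag{A1}$$

*Proof.* Put $r=r_i(x)$ and $q=\nabla g_i^+(x)$. Since $z\in X_i$, the projection satisfies $\langle r,P_{X_i}(x)-z\rangle\ge0$, so $\langle r,x-z\rangle\ge\|r\|^2$. Since $g_i^+(z)=0$, the subgradient inequality gives $\langle q,x-z\rangle\ge g_i^+(x)$. Adding the two proves (A1). For the bounds, $\|r\|\le\|x-z\|$, and for $q\neq0$ the subgradient inequality gives $\|q\|\le g_i^+(x+q/\|q\|)$. ∎

**Lemma 2.** Let Assumption 1 hold and let $\mathcal G(\mathcal A)$ be strongly connected. Put $\sigma=0$ in continuous time and $\sigma=1$ in discrete time. Suppose that for every $z\in X^*$:

(a) $M_z$ is nonincreasing, and so has a limit $M_z(\infty)$;

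(b) whenever $t_k\to\infty$ and $x_i(t_k)\to p$ with $\|p-z\|^2=M_z(\infty)$, we have $f_i(p)=0$ and $x_j(t_k-\sigma)\to p$ for all $j\in N_i\cup\{i\}$.

Then all the states converge to one point of $X^*$.

*Proof.* Fix $z\in X^*$. By (a) the states are bounded. So there are an agent $i$ and times $t_k\to\infty$ such that $v_i(t_k)=M_z(t_k)$ and $x_i(t_k)$ converges to some $p$. Then $\|p-z\|^2=M_z(\infty)$.

Every agent is reached from $i$ by passing to a neighbor at most $n$ times. Applying (b) $n$ times therefore gives $x_j(t_k-n\sigma)\to p$ for all $j\in\mathcal V$. One more application gives $f_j(p)=0$ for all $j$, so $p\in X^*$.

By (a), $M_p$ is nonincreasing. Since $M_p(t_k-n\sigma)\to0$, it follows that $M_p(t)\to0$. ∎

*Proof of Theorem 1.* Fix $z\in X^*$. The identity $2\langle x_i-z,x_j-x_i\rangle=v_j-v_i-\|x_j-x_i\|^2$ and (A1) give, almost everywhere,
$$\dot v_i\le H_i:=d_i(M_z-v_i)-\sum_{j\in N_i}a_{ij}\|x_j-x_i\|^2-2\tau f_i(x_i).\tag{A2}$$

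*Condition (a).* The function $M_z$ is locally absolutely continuous. At almost every $t>0$ it is differentiable and (A2) holds for all $i$. At such a $t$, choose $i$ with $v_i(t)=M_z(t)$. Then $M_z-v_i$ has a minimum at $t$, so $\dot M_z(t)=\dot v_i(t)\le0$.

*Condition (b).* By (a) and Lemma 1, the states and velocities are bounded. Hence $H_i$, being a continuous function of the states, is uniformly continuous in $t$. We use this as in the proof of Barbalat's lemma. Given $\eta>0$, choose $\delta>0$ so that $H_i$ varies by at most $\eta$ on intervals of length $\delta$. For $i$, $t_k$ and $p$ as in (b), integrating (A2) gives
$$v_i(t_k)-M_z(t_k-\delta)\le v_i(t_k)-v_i(t_k-\delta)\le\delta\big(H_i(t_k)+\eta\big).$$
The left side tends to $0$ and $\eta$ is arbitrary, so $\liminf_k H_i(t_k)\ge0$. The first term of $H_i(t_k)$ tends to $0$, so each of the nonnegative terms subtracted in (A2) does too. Thus $x_j(t_k)\to p$ for $j\in N_i$, and $f_i(p)=0$.

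Lemma 2 completes the proof. ∎

**Remark 1.** Existence of trajectories is not part of Theorem 1, but it holds for all initial states. With all subgradients admitted, the right side of (4) is upper semicontinuous with nonempty compact convex values. Such a differential inclusion has a local solution from every point, which can be continued while it stays bounded [13, §7]. The proof of (a) gives boundedness on any interval of existence.

## Appendix B Proof of Theorem 2

Fix $z\in X^*$. Quantities without a time argument are taken at time $t$.

We have $y_i=\sum_jw_{ij}x_j$, where the sum runs over $j\in N_i\cup\{i\}$, with $w_{ij}=ha_{ij}$ for $j\in N_i$ and $w_{ii}=1-hd_i$. These weights are positive and sum to $1$. Expanding the squares gives
$$\|y_i-z\|^2=\sum_jw_{ij}v_j-\sum_jw_{ij}\|x_j-y_i\|^2.\tag{B1}$$

If $\varphi_i=0$, then $s_i(y_i)=0$, and (A1) forces $\xi_i=0$. Since also $\|s_i(y_i)\|^2\le2\varphi_i$, in all cases
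$$2\lambda_i\varphi_i=\epsilon\xi_i,\qquad \|\phi_i\|^2\le2\lambda_i^2\varphi_i=\epsilon\lambda_i\xi_i.\tag{B2}$$

By (A1), $\langle\phi_i,y_i-z\rangle\le-\lambda_i\xi_i$. Expanding $\|y_i+\phi_i-z\|^2$ and using (B1) and (B2), we obtain
$$v_i(t+1)\le M_z(t)-\sum_jw_{ij}\|x_j-y_i\|^2-(2-\epsilon)\lambda_i\xi_i.\tag{B3}$$

*Condition (a).* This is immediate from (B3).

*Condition (b).* Let $i$, $t_k$ and $p$ be as in (b), and let $t$ run through the times $t_k-1$. Both $v_i(t+1)$ and $M_z(t)$ tend to $M_z(\infty)$. Hence (B3) gives $\lambda_i\xi_i\to0$ and $x_j-y_i\to0$ for $j\in N_i\cup\{i\}$. By (B2), $\phi_i\to0$. Therefore $y_i=x_i(t_k)-\phi_i\to p$, and $x_j(t_k-1)\to p$ for these $j$. Finally, $\varphi_i$ is bounded by Lemma 1, so
$$\epsilon f_i(p)^2=\lim\epsilon\xi_i^2=\lim2\varphi_i\lambda_i\xi_i=0.$$

Lemma 2 completes the proof. ∎
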